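# Sharp Generalization Guarantees for Neural Networks via the Gap in the Jacobian Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Oymak, Fabian, Li and Soltanolkotabi bound the test error of gradient descent by splitting the Jacobian spectrum at a cutoff $\alpha$ into information and nuisance spaces. Their leading terms are a bias $\Delta/\sqrt n$ and a variance $R/\sqrt n$. Here $\Delta$ is the norm of the labels on the nuisance space, and $R$ is the parameter distance needed to fit the rest. We determine the best possible bound of this kind. If $\alpha\gtrsim1$ and the nuisance singular values are at most $\beta\lesssim1$, the worst-case classification error is, up to constants,
$$\frac{1+\Delta^2}{n}+\frac{\beta^4R^2}{\alpha^2n}\,\mathbf 1\{\beta^2R\gtrsim\alpha^2\}.$$
The true variance term is thus at most the fourth power of the gap ratio $\beta/\alpha$, and it disappears abruptly. With no assumption on the gap or on $R$, it is of order $\alpha^{-4}$ for $\alpha\lesssim n^{1/6}$ and is absent for $\alpha\gtrsim n^{1/6}$. The upper bound holds for finite networks and every data distribution. The lower bound holds for every nonconstant activation in the same class. It comes from a four-cluster mixture whose labels lie exactly in the information space. We also give a rule that uses the same kernel and has no variance term in expectation.

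## 1 Introduction

### 1.1 Motivation and contributions

The Jacobian of a neural network typically has a few large singular values and many small ones. Oymak, Fabian, Li and Soltanolkotabi [1] build a theory of generalization on this observation. The singular directions above a cutoff $\alpha$ form the information space $\mathcal I$, and the others form the nuisance space $\mathcal N$. For $n$ samples and $K$ classes, their Theorem 3.2 bounds the test error by
$$\frac{2\|\Pi_{\mathcal N}y\|}{\sqrt n}+\frac{12B\sqrt K}{\sqrt n}\Big(\|J_{\mathcal I}^\dagger y\|+\frac\Gamma\alpha\|\Pi_{\mathcal N}y\|\Big)\tag{1.1}$$
plus confidence and precision terms. Here $B$ bounds the derivatives of the activation and $\Gamma$ measures training time.

Later work obtained fast rates, which correspond to squaring $\|J_{\mathcal I}^\dagger y\|/\sqrt n$ [3, 4, 5]. Neither this term nor its square improves when the nuisance singular values shrink. We ask how small a test error can be guaranteed from the quantities in (1.1) together with the size of the spectral gap. Our contributions are as follows.

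- **The exact bias–variance law.** We prove matching upper and lower bounds. The variance term is the fast rate multiplied by $\beta^4/\alpha^2$, where $\beta$ bounds the nuisance singular values. No factor of $K$ or $\log n$ appears in the error.
- **A threshold.** The variance term is present only when $\beta^2\|J_{\mathcal I}^\dagger y\|\gtrsim\alpha^2$. For labels in the information space, the worst-case error drops from $n^{-2/3}$ to $n^{-1}$ as $\alpha$ crosses a constant-factor window around $n^{1/6}$.
- **The source of the variance.** Gradient descent can misclassify a well-sampled cluster although the spectrum is bimodal and the labels have no nuisance component. A different rule with the same kernel classifies that cluster correctly.
- **Pretrained models.** The upper bound holds from any initialization that is independent of the sample, within the order of width required in [1].

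### 1.2 Model and training

We use the model of [1]:
$$f(x;W)=V\phi(Wx),\qquad W\in\mathbb R^{k\times d},\quad V\in\mathbb R^{K\times k},\quad K\ge2.$$
The activation is twice differentiable, with $|\phi(0)|,|\phi'|,|\phi''|\le B$. The pairs $(x_i,y_i)_{i\le n}$ are i.i.d. from a distribution $\mathcal D$ with unit-norm inputs and one-hot labels. The inputs are the rows of $X$, and $y\in\mathbb R^{nK}$ stacks the labels.

The output layer is fixed. Training runs
$$W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau),\qquad\mathcal L(W)=\tfrac12\sum_i\|f(x_i;W)-y_i\|^2.\tag{1.2}$$
We write $\mathrm{Err}_{\mathcal D}(W)$ for the probability that the true class is not the unique largest output. Any such error forces $\|f(x;W)-y\|\ge1/\sqrt2$. Unmarked norms are Euclidean or operator norms.

## 2 Components of a sharp Jacobian-based theory

### 2.1 Prelude: a linear model with private noise

Consider a linear model with $\pm1$ labels and inputs $x_i=(\bar x_i,\beta e_i)$ of norm at most one. Each sample has a noise coordinate of its own, so $XX^T=\bar X\bar X^T+\beta^2I$. Suppose that $y$ lies in the span of the left singular vectors of $X$ with singular value at least $\alpha$. Put $R=\|X^\dagger y\|$.

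Gradient descent converges to $X^\dagger y$. Test this solution on the same signals $\bar x_i$ with new noise coordinates. The vector of test residuals is
$$v=y-\bar X\bar X^T(XX^T)^{-1}y=\beta^2X(X^TX)^\dagger X^\dagger y .$$
It satisfies
$$\|v\|\le\beta^2R/\alpha,\qquad\|v\|_\infty\le\beta^2R/\alpha^2 .$$
A mistake requires $|v_i|\ge1$. The first inequality allows at most $\beta^4R^2/\alpha^2$ mistakes, and the second allows none unless $\beta^2R\ge\alpha^2$. We will show that both restrictions persist for arbitrary distributions, and that together they are tight.

### 2.2 Spectral profiles of the Jacobian

**Definition 2.1 (Spectral profile).** Let $J$ be a linear map into $\mathbb R^{nK}$, and let $0\le\beta\le\alpha$ with $\alpha>0$. Following [1], $\mathcal I$ is the span of the left singular vectors with singular value at least $\alpha$. We set $\mathcal N=\mathcal I^\perp$ and $J_{\mathcal I}=\Pi_{\mathcal I}J$. A pair $(J,r)$ *has profile* $(\alpha,\beta,\Delta,R)$ if $J$ has no singular value in $(\beta,\alpha)$ and
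$$\|\Pi_{\mathcal N}r\|\le\Delta,\qquad\|J_{\mathcal I}^\dagger r\|\le R .$$

The choice $\beta=\alpha$ imposes no gap. The profile depends on $J$ only through $JJ^*$.

**Definition 2.2 (Multiclass tangent kernel).** Let $h(t)=t\,\mathbb E[\phi'(g)\phi'(g')]$, where $g,g'$ are standard Gaussians with correlation $t$. Set $\Sigma(X)=[h(\langle x_i,x_j\rangle)]_{i,j}\otimes I_K$.

This is the kernel of [1], with coordinates ordered by sample. The Hermite expansion of $\phi'$ gives
$$h(t)=\sum_{j\ge1}c_jt^j,\qquad c_j\ge0,\qquad h(1)\le B^2,\qquad\sum_jjc_j=\mathbb E[\phi'(g)^2+\phi''(g)^2]\le2B^2.\tag{2.1}$$
If $\phi$ is nonconstant, some $c_j$ is positive.

## 3 Main results

Our upper bounds use an integer confidence parameter $q\ge1$, a duration $\Gamma\ge1$, and a bound $\kappa$ on the Jacobian at a single input. They assume $\alpha^2\ge4q\kappa^2$. Define
$$\beta_*=\min(3\beta,\kappa),\qquad\varrho=\frac{q\beta_*^2}{\alpha^2}\le\frac14,\qquad\gamma=2\varrho+3e^{-\Gamma/2},$$
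$$M=\max\Big\{4q,\ \ 144(1+\varrho\Gamma)^2\Delta^2,\ \ 36\gamma^2\alpha^2R^2\,\mathbf 1\{6\gamma\kappa R>1\}\Big\}.\tag{3.1}$$
If $\beta>0$, the range $2\log(1/\varrho)\le\Gamma\le1/\varrho$ is nonempty. In this range $\gamma\le5\varrho$, so up to an absolute constant
$$M\lesssim q+\Delta^2+q^2\frac{\beta_*^4R^2}{\alpha^2}\,\mathbf 1\{30q\kappa\beta_*^2R>\alpha^2\}.\tag{3.2}$$

### 3.1 Results for random initialization

In this subsection the profile of a sample means that of $(\Sigma(X)^{1/2},y)$, and $\kappa=B$.

**Assumption 1.** The entries of $W_0$ are i.i.d. standard Gaussians, and those of $V$ are independent uniform signs times $\nu/\sqrt{kK}$. We have $\alpha\le B\sqrt n$. With $P=\Gamma B^2n/\alpha^2$ and $\Lambda=q+\log(4K^2(n+1)^3)$,
$$\nu\le\frac1{170BP\sqrt\Lambda},\qquad k\ge\frac{40000(KP)^3}{\nu^2B^2},\qquad\eta\le\frac1{\nu^2B^2n},\qquad T=\frac{\Gamma K}{\eta\nu^2\alpha^2}\in\mathbb N .$$

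**Theorem 3.1.** Fix $(\alpha,\beta,\Delta,R)$ with $\alpha^2\ge4qB^2$, and let Assumption 1 hold. For every $\mathcal D$, the following holds with probability at least $1-2e^{-q}$. If the sample has this profile, then
$$\mathrm{Err}_{\mathcal D}(W_T)\le\frac{eM+1}n .$$

Only the observed sample needs to have the profile. Nothing is assumed about the population spectrum.

To state optimality, fix $q=3$ and a profile. Call $\varepsilon$ *achievable* if some $\Gamma\ge1$ and some $(\nu,k,\eta,T)$ satisfying Assumption 1 give
$$\mathbb P\{\text{the sample has the profile and }\mathrm{Err}_{\mathcal D}(W_T)>\varepsilon\}\le0.1$$
for every distribution in every dimension. Let $\mathcal E^*$ be the infimum of the achievable values.

**Theorem 3.2 (Exact bias–variance law).** For every nonconstant $\phi$ there are $c,C>0$ with the following property. If $\alpha\ge4B$, $0<\beta\le B$, $0\le\Delta\le\sqrt n$ and $C\le R\le\sqrt n/\alpha$, then
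$$\mathcal E^*\asymp\begin{cases}\dfrac{1+\Delta^2}n+\dfrac{\beta^4R^2}{\alpha^2n}&\text{if }\beta^2R\ge C\alpha^2,\\[3mm]\dfrac{1+\Delta^2}n&\text{if }\beta^2R\le c\alpha^2.\end{cases}$$
All constants depend only on $\phi$ and $B$. For $B<\beta\le\alpha$, the same holds with $\beta$ replaced by $B$ in the display.

The restriction $R\le\sqrt n/\alpha$ loses nothing, since $\|J_{\mathcal I}^\dagger y\|\le\sqrt n/\alpha$ always holds.

- **The gap enters to the fourth power.** The variance term is at most of order $(\beta/\alpha)^4$. For an exactly low-rank Jacobian, (3.1) has no variance term once $\Gamma\ge2\log(18BR)$.
- **The threshold $n^{1/6}$.** Suppose we know only that $y\in\mathcal I$. Then (1.1) gives $\alpha^{-1}$ and the fast rate gives $\alpha^{-2}$. The worst case is of order $\alpha^{-4}$ for $\alpha\lesssim n^{1/6}$, and of order $1/n$ for $\alpha\gtrsim n^{1/6}$.
- **Moderate width.** If $\alpha\asymp\sqrt n$ and $K,q$ are fixed, a constant $\Gamma$ and width $O(\log n)$ give error $O((1+\Delta^2)/n)$.

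We do not claim that the width or the dependence on $q$ is optimal.

### 3.2 Guarantees with arbitrary initialization

Let $W_0$ and $V$ be fixed independently of the sample, with $\max_{a,j}|V_{aj}|\le\nu/\sqrt{kK}$. Let $J$ be the Jacobian of the training outputs at $W_0$, let $r_0$ be the initial residual, and set $\kappa=B\|V\|$.

**Theorem 3.3.** Fix a profile with $\alpha^2\ge4q\kappa^2$, a constant $C_r\ge1$, and $\eta,T$ with $\Gamma=\eta T\alpha^2\ge1$. For every $\mathcal D$, the following holds with probability at least $1-e^{-q}$. If $(J,r_0)$ has the profile and
$$\|r_0\|\le C_r\sqrt n,\qquad\alpha\le\kappa\|X\|\le\eta^{-1/2},\qquad k\ge\frac{625\,C_r^4B^2\nu^2\kappa^2n^2\|X\|^2\Gamma^3}{\alpha^6},$$
then $\mathrm{Err}_{\mathcal D}(W_T)\le eM/n$.

To compare widths, write $\alpha=\nu B\bar\alpha n^{1/4}\|X\|^{1/2}$ as in [1]. We have $\kappa\le\nu B$ and hence $\bar\alpha^2\le\|X\|/\sqrt n$. So width $625C_r^4\Gamma^3/(\nu^2B^2\bar\alpha^8)$ suffices. For bounded $C_r$, this is within the order required by Theorem 3.3 of [1].

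### 3.3 Case study: a mixture that attains the bound

**Definition 3.4 (Four-cluster mixture).** Let $\vartheta=1/10$ and $0<\epsilon<s$. Define centers in $\mathbb R^{D+4}$ by
$$\mu_1=e_1,\quad\mu_2=\cos\epsilon\,e_1+\sin\epsilon\,e_2,\quad\mu_3=\cos s\,e_1+\sin s\,(\cos\vartheta\,e_2+\sin\vartheta\,e_3),\quad\mu_4=e_4 .$$
Choose cluster $a$ with probability $m_a/n$. Set $x=\sqrt{1-\sigma^2}\,\mu_a+\sigma e_{4+j}$, where the noise axis $j$ is independent and uniform on $\{1,\dots,D\}$. Clusters 1 and 3 have class 1. Clusters 2 and 4 have class 2.

Clusters 1 and 2 are large and close together, so separating them requires a steep slope. That slope extrapolates to a large wrong value at the smaller cluster 3, where it must be cancelled almost exactly. Gradient descent leaves part of this cancellation to the noise coordinates, which test points do not share. Cluster 4 holds the remaining mass.

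For comparison, define the *nuisance-minimizing rule*. Given a test input, it forms $\Sigma$ on all $n+1$ inputs. It predicts the label for which the completed label vector has the smallest nuisance component.

**Proposition 3.5.** If $\alpha\ge2B$, then for every $\mathcal D$ the expected error of this rule is at most $4\,\mathbb E\|\Pi_{\mathcal N}y\|^2/(n+1)$. The last expectation is over samples of size $n+1$.

**Theorem 3.6 (Lower bound).** For every nonconstant $\phi$ there are $c,C>0$, depending only on $\phi$ and $B$, with the following property. Let
$$\alpha\ge2B,\qquad0<\beta\le B,\qquad C\alpha^2/\beta^2\le R\le\sqrt n/\alpha,\qquad D\ge100n^2 .$$
There is a mixture as in Definition 3.4 for which, with probability at least $0.99$:

1. The sample has profile $(\alpha,\beta,0,R)$, and $\dim\mathcal I=4K$.
2. The nuisance-minimizing rule has error at most $n/D$.

Moreover, take any $\Gamma\ge1$ and any network satisfying Assumption 1. With probability at least $0.99-e^{-q}$, both statements hold and
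$$\mathrm{Err}_{\mathcal D}(W_T)\ge c\,\frac{\beta^4R^2}{\alpha^2n}.$$

In the kernel limit, the same failure occurs at every iteration $T\ge1$. It also occurs for ridge regression, for minimum-norm interpolation, and for least squares restricted to $\mathcal I$ (Lemma A.2).

### 3.4 Prior art

**Norm-based bounds.** The bound (1.1) extends that of Arora et al. [2]. Rates of order (squared norm)$/n$ are known for shallow networks [3, 4] and for support vector machines [5]. That order is optimal when only a margin is known.

The closest upper bounds come from leave-one-out analysis [6] and on-average stability [4, 7]. With suitable control of the expected training losses, the latter can be made to give a term of order $\Gamma R^2/(\alpha^2n)$ in expectation. Our upper bound adds the factor $\beta^4$ and the threshold, and it holds with high probability from the profile of one sample. We know of no earlier matching lower bound.

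**Spectral analyses of regression.** Small eigenvalues are known to act as an implicit ridge penalty [8, 9, 10, 11]. The square of this penalty appears in regression risk bounds under assumptions on the population. Sagawa et al. [12] show that rare groups can be memorized through noise coordinates. Our example uses both mechanisms. Estimates of squared-loss risk from kernel alignment appear in [13, 14]. That classification error can fall much faster than regression error is known under population margin conditions [15].

**Proof techniques.** High-probability bounds from uniform stability [16, 17] carry an additive stability term, so they do not reveal the threshold. We count leave-$q$-out failures instead, using the passage to a spread subfamily from work on the sunflower lemma [18]. Our linearization lemma is a standard lazy-training estimate in the style of [1, 19]. Proposition 3.5 combines the leave-one-out principle [20] with an idea from band-limited interpolation on graphs [21].

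## 4 Technical approach and general theory

Both upper bounds follow from one result about linear models. Let $\mathcal H$ be a Hilbert space. Fix linear maps $\Phi(x):\mathcal H\to\mathbb R^K$ with $\|\Phi(x)\|\le\kappa$, and an offset $f_0(x)$. Neither depends on the sample.

Write $\Phi_i=\Phi(x_i)$, and let $J$ stack these maps. Starting from $\theta_0=0$, gradient descent is
$$\theta_{\tau+1}=\theta_\tau-\eta\sum_i\Phi_i^*r_{\tau,i},\qquad r_{\tau,i}=f_0(x_i)+\Phi_i\theta_\tau-y_i.\tag{4.1}$$
Its predictor is $\tilde f_T(x)=f_0(x)+\Phi(x)\theta_T$. Call a sample *admissible* if $\eta\|J\|^2\le1$ and $(J,r_0)$ has the prescribed profile.

**Theorem 4.1 (Meta theorem).** Suppose $\alpha^2\ge4q\kappa^2$, $\eta\alpha^2\le1$ and $\Gamma=\eta T\alpha^2\ge1$. The probability that the sample is admissible and
$$\mathcal D\{(x,y):\|\tilde f_T(x)-y\|\ge1/2\}>eM/n$$
is at most $e^{-q}$.

The proof compares two admissible samples that differ in at most $q$ points. The spectral gap shows that the exchanged points interact with strength about $\beta^2$. Label alignment bounds their accumulated residuals in both $\ell_2$ and $\ell_\infty$, as in the prelude. A counting argument turns these comparisons into a tail bound.

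## 5 Proofs

### 5.1 Proofs for the general theory (Theorem 4.1)

#### 5.1.1 A counting lemma

**Lemma 5.1.** Let $U$ index finitely many labelled points, let $\mathcal Q$ be a family of $q$-subsets of $U$, and let $M\ge4q$. Suppose each $Q\in\mathcal Q$ has a predictor $f^Q$ and weights $a_i^Q\ge0$ for $i\notin Q$, with the following properties.

(a) $\|f^Q(x_i)-y_i\|\ge1/2$ for every $i\in Q$.

(b) For all $Q,Q'\in\mathcal Q$ and $i\in Q\setminus Q'$,
$$\|f^Q(x_i)-f^{Q'}(x_i)\|\le\sum_{j\in Q'\setminus Q}a_j^Q+\sum_{j\in Q\setminus Q'}a_j^{Q'}.$$

(c) For every probability vector $p$ on $U$ with $\max_ip_i\le1/M$,
$$\sum_{i\notin Q}p_i\big(\|f^Q(x_i)-y_i\|+2qa_i^Q\big)\le\tfrac13 .$$

Then $|\mathcal Q|\le M^q/q!$.

*Proof.* Write $\mathcal Q[F]$ for the members that contain $F$. Suppose $|F|=q-m$ with $m\ge1$, and $\mathcal Q[F]$ is nonempty. We claim that some $i\notin F$ satisfies
$$|\mathcal Q[F\cup\{i\}]|>\frac mM|\mathcal Q[F]| .$$
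If $\mathcal Q$ is nonempty, applying the claim $q$ times from $F=\emptyset$ gives $1\ge q!\,|\mathcal Q|/M^q$, as required.

Suppose the claim fails. Draw $Q,Q'$ independently and uniformly from $\mathcal Q[F]$, and draw $i$ uniformly from $Q\setminus F$. The law $p$ of $i$ satisfies $\max_jp_j\le1/M$, and $i$ is independent of $Q'$. Hence $\mathbb P(i\notin Q')\ge1-q/M\ge3/4$. By (a) and (b),
$$\tfrac12\mathbf 1\{i\notin Q'\}\le\mathbf 1\{i\notin Q'\}\|f^{Q'}(x_i)-y_i\|+\sum_{j\in Q'\setminus Q}a_j^Q+\sum_{j\in Q\setminus Q'}a_j^{Q'}.$$
The two sums have equal expectations by symmetry. Also $\mathbb P(j\in Q)=mp_j$ for $j\notin F$. Taking expectations and using (c) gives
$$\frac38\le\mathbb E\sum_{j\notin Q'}p_j\big(\|f^{Q'}(x_j)-y_j\|+2ma_j^{Q'}\big)\le\frac13,$$
a contradiction. ∎

#### 5.1.2 Key lemmas for linear dynamics

Put $\chi=\eta\alpha^2\in(0,1]$, so that $\chi T=\Gamma$. For an admissible sample $S$ with residuals $r^S_\tau$, define
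$$w_t=\beta_*^2+\kappa^2e^{-3\chi t/4},\qquad a_j(S)=\eta\sum_{\tau<T}w_{T-1-\tau}\|r^S_{\tau,j}\| .$$

**Lemma 5.2 (Exchanging points).** Let $S,S'$ be admissible $n$-subsets of a finite index set, with $|S\setminus S'|\le q$. For every $i\in S\triangle S'$,
$$\|\tilde f_T^S(x_i)-\tilde f_T^{S'}(x_i)\|\le\sum_{j\in S\setminus S'}a_j(S)+\sum_{j\in S'\setminus S}a_j(S').$$

*Proof.* We may work in the finite-dimensional span of the ranges of the $\Phi_j^*$. For an index set $E$, let $J_E$ stack the corresponding maps. Set $A=J_{S\cap S'}^*J_{S\cap S'}$, so that $0\preceq I-\eta A\preceq I$. We first show that
$$\|\Phi_i(I-\eta A)^t\Phi_j^*\|\le w_t\qquad(i,j\in S\triangle S').\tag{5.1}$$
This is immediate if $\beta_*=\kappa$, so assume $\beta_*=3\beta<\kappa$. By Cauchy–Schwarz and symmetry, it suffices to treat $i=j\in E:=S\setminus S'$.

We have $J_S^*J_S=A+J_E^*J_E$ and $\|J_E\|\le\sqrt q\,\kappa\le\alpha/2$. By Weyl's inequalities, each eigenvalue of $A$ is either at most $\beta^2$ or at least $3\alpha^2/4$. Let $\Pi$ project onto the eigenvectors of the first kind, and let $v$ be a unit vector in its range. Then $\|J_Sv\|\le\beta+\|J_Ev\|$.

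Write $v=v_++v_-$, where $v_+$ is the projection onto the right singular vectors of $J_S$ with singular value at least $\alpha$. Then $\|v_+\|\le\|J_Sv\|/\alpha$ and $\|J_Ev_-\|\le\|J_Sv_-\|\le\beta$. Therefore
$$\|J_Ev\|\le\tfrac12\|J_Sv\|+\beta\le\tfrac12\|J_Ev\|+\tfrac32\beta .$$
Thus $\|\Phi_i\Pi\|\le\|J_E\Pi\|\le3\beta$. On the range of $I-\Pi$, the operator $(I-\eta A)^t$ has norm at most $e^{-3\chi t/4}$. This proves (5.1).

Now run (4.1) on $S\cap S'$ with the same $\eta$ and $T$. Subtracting the two recursions gives
$$\theta_T^S-\theta_T^{S\cap S'}=-\eta\sum_{\tau<T}(I-\eta A)^{T-1-\tau}\sum_{j\in S\setminus S'}\Phi_j^*r^S_{\tau,j}.$$
The same identity holds with $S$ and $S'$ exchanged. Apply $\Phi_i$ to both and use (5.1). ∎

**Lemma 5.3 (Accumulated residuals).** Let $S$ be admissible and let $M$ be given by (3.1). If $0\le p_i\le1/M$ and $\sum_ip_i\le1$, then
$$\sum_{i\in S}p_i\big(\|r_{T,i}\|+2qa_i(S)\big)\le\tfrac13 .$$

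*Proof.* For a vector $v$ with blocks $v_i\in\mathbb R^K$, define the seminorm $|v|_p=\sum_ip_i\|v_i\|$. It satisfies
$$|v|_p\le\min\big(\max_i\|v_i\|,\ \|v\|/\sqrt M\big).$$
We must bound $|r_T|_p+2q\eta\sum_{\tau<T}w_{T-1-\tau}|r_\tau|_p$, where $r_\tau=(I-\eta JJ^*)^\tau r_0$. We treat the two components of $r_\tau$ separately.

**Step I: The nuisance component.** Its norm is at most $\Delta$ at all times. Since $\chi/(1-e^{-3\chi/4})\le2$, we have $\eta\sum_{t<T}w_t\le(\Gamma\beta_*^2+2\kappa^2)/\alpha^2$. Its contribution is therefore at most
$$\Big(1+2\varrho\Gamma+\frac{4q\kappa^2}{\alpha^2}\Big)\frac\Delta{\sqrt M}\le\frac{2(1+\varrho\Gamma)\Delta}{\sqrt M}\le\frac16 .$$

**Step II: The information component.** This equals $v_\tau=J(I-\eta J^*J)^\tau J_{\mathcal I}^\dagger r_0$. Let $b_l$ be the coordinates of $J_{\mathcal I}^\dagger r_0$ along the right singular vectors, whose singular values are $\lambda_l\ge\alpha$. Then $\sum_lb_l^2\le R^2$, and
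$$\max_i\|v_{\tau,i}\|\le\kappa R(1-\chi)^\tau,\qquad\|v_\tau\|\le(1-\chi)^{\tau/2}g_\tau,\tag{5.2}$$
where $g_\tau^2=\sum_l\lambda_l^2(1-\eta\lambda_l^2)^\tau b_l^2$. Summing geometric series gives $\eta\sum_\tau g_\tau^2\le R^2$.

The function $\lambda e^{-\eta T\lambda^2}$ decreases for $\lambda\ge\alpha$, so $\|v_T\|\le\alpha e^{-\Gamma}R$. With $Z=R\min(\kappa,\alpha/\sqrt M)$, we obtain $|v_T|_p\le e^{-\Gamma}Z$.

Next set $\Omega^2=\chi\sum_{\tau<T}(1-\chi)^\tau w_{T-1-\tau}^2$. The weights $\chi(1-\chi)^\tau$ sum to at most one. Applying Cauchy–Schwarz with each bound in (5.2) gives
$$\eta\sum_{\tau<T}w_{T-1-\tau}|v_\tau|_p\le\Omega Z/\alpha^2 .$$
Minkowski's inequality gives
$$\Omega\le\beta_*^2+\kappa^2\Big(\chi e^{-\chi(T-1)}\sum_{t\ge0}e^{-\chi t/2}\Big)^{1/2}\le\beta_*^2+3\kappa^2e^{-\Gamma/2}.$$
The information component therefore contributes at most $(e^{-\Gamma}+2q\Omega/\alpha^2)Z\le\gamma Z$. By (3.1), either $\gamma\kappa R\le1/6$ or $\gamma\alpha R/\sqrt M\le1/6$. In both cases $\gamma Z\le1/6$. ∎

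#### 5.1.3 Completing the proof of Theorem 4.1

Draw $n+q$ independent points, indexed by $U$. Let $\mathcal Q$ consist of the $q$-sets $Q$ such that $U\setminus Q$ is admissible and its predictor has residual norm at least $1/2$ at every point of $Q$. Set $f^Q=\tilde f_T^{U\setminus Q}$ and $a_i^Q=a_i(U\setminus Q)$. Lemmas 5.2 and 5.3 verify conditions (b) and (c) of Lemma 5.1, so $|\mathcal Q|\le M^q/q!$.

For a sample $S$ of size $n$, let $\mathcal E(S)=\mathcal D\{\|\tilde f_T^S(x)-y\|\ge1/2\}$. By exchangeability,
$$\mathbb E\big[\mathcal E(S)^q\,\mathbf 1\{S\text{ admissible}\}\big]=\frac{\mathbb E|\mathcal Q|}{\binom{n+q}q}\le\Big(\frac Mn\Big)^q .$$
Markov's inequality finishes the proof. ∎

### 5.2 Proofs for arbitrary initialization (Theorem 3.3)

Let $\mathcal J(x;W)$ be the Jacobian at one input, and let $\mathcal J(W)$ stack these over the sample. Take $\Phi(x)=\mathcal J(x;W_0)$ and $f_0=f(\cdot\,;W_0)$ in (4.1).

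**Lemma 5.4 (Uniform linearization).** Put $L_k=B\nu/\sqrt k$ and $\bar T=\eta T$, and let $\rho\ge\max(\|r_0\|,\sqrt n)$. Suppose $\eta\kappa^2\|X\|^2\le1$, where $\kappa=B\|V\|$, and
$$\varepsilon:=L_k\bar T\rho^2\big(1+4\kappa\|X\|\sqrt{\bar T}\big)\le\tfrac12 .$$
Then $\|f(x;W_T)-\tilde f_T(x)\|\le\varepsilon$ for every unit vector $x$.

*Proof.* We have $\mathcal J(x;W)U=V\,\mathrm{diag}(\phi'(Wx))\,Ux$, and each column of $V$ has norm at most $\nu/\sqrt k$. Hence
$$\|\mathcal J(x;W)U\|\le\kappa\|Ux\|,\qquad\|(\mathcal J(x;W)-\mathcal J(x;W'))U\|\le L_k\|W-W'\|_F\|Ux\| .$$
It follows that $\|\mathcal J(W)\|\le\kappa\|X\|$ and that $\mathcal J$ is $L_k\|X\|$-Lipschitz.

In this proof, $r_\tau$ denotes the residual of the network. If $\|r_\tau\|\le\rho$, then for every $W$,
$$\|\nabla\mathcal L(W)-\nabla\mathcal L(W_\tau)\|_F\le(\kappa^2\|X\|^2+L_k\|X\|\rho)\|W-W_\tau\|_F\le\frac3{2\eta}\|W-W_\tau\|_F .$$
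Here we used $\eta L_k\|X\|\rho\le L_k\bar T\rho^2\le1/2$. Thus $\mathcal L(W_{\tau+1})\le\mathcal L(W_\tau)-\frac\eta4\|\nabla\mathcal L(W_\tau)\|_F^2$. Induction and Cauchy–Schwarz give
$$\|r_\tau\|\le\rho,\qquad\|W_\tau-W_0\|_F^2\le2\bar T\rho^2\qquad(\tau\le T).$$

The Taylor remainder $E_\tau=r_\tau-r_0-J(W_\tau-W_0)$ therefore has norm at most $L_k\|X\|\bar T\rho^2$. The difference $\delta_\tau=W_\tau-W_0-\theta_\tau$ satisfies
$$\delta_{\tau+1}=(I-\eta J^*J)\delta_\tau-\eta J^*E_\tau-\eta(\mathcal J(W_\tau)-J)^*r_\tau .$$
Since $\|(I-\eta J^*J)^tJ^*\|\le(\eta(t+1))^{-1/2}$, unrolling gives
$$\|\delta_T\|_F\le(2+\sqrt2)L_k\|X\|\bar T^{3/2}\rho^2 .$$
Finally, $\|f(x;W_T)-\tilde f_T(x)\|\le\kappa\|\delta_T\|_F+\frac12L_k\|W_T-W_0\|_F^2\le\varepsilon$. ∎

To prove Theorem 3.3, take $\rho=C_r\sqrt n$. Its hypotheses give $\eta\alpha^2\le1$ and $\kappa\|X\|\sqrt{\bar T}\ge1$, so the width condition gives $\varepsilon\le1/5$. Every classification error then has $\|\tilde f_T(x)-y\|\ge1/\sqrt2-1/5>1/2$. Theorem 4.1 completes the proof. ∎

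### 5.3 Proofs for random initialization (Theorem 3.1)

Let $\varphi(x)=(\sqrt{c_j}\,x^{\otimes j})_{j\ge1}$, and let $\Phi(x)$ consist of $K$ copies of this feature, one for each output. Then $JJ^*=\Sigma(X)$ and $\|\Phi(x)\|\le B$. Let $\bar f_T$ be the predictor (4.1) for this feature map, with zero offset and step size $\eta_0=\eta\nu^2/K$. Assumption 1 gives $\eta_0T\alpha^2=\Gamma$ and $\eta_0B^2n\le1$.

**Lemma 5.5.** Under Assumption 1, with probability at least $1-e^{-q}$, we have $\|f(x;W_T)-\bar f_T(x)\|\le1/5$ outside a set of test inputs of probability at most $1/n$.

*Proof.* Fix the sample and one test input $x$. Define the empirical kernel
$$\hat\Sigma(x',x'')=\frac K{\nu^2}\mathcal J(x';W_0)\mathcal J(x'';W_0)^*.$$
Its mean is $h(\langle x',x''\rangle)I_K$. Each entry is an average of $k$ independent variables in $[-B^2,B^2]$.

For a uniform sign $b$ and an independent standard Gaussian $g$, convexity gives
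$$\mathbb Ee^{tb\phi(g)}\le\mathbb E\cosh\big(tB(1+|g|)\big)\le\tfrac12\cosh(2tB)+\tfrac12\mathbb E\cosh(2tBg)\le e^{2t^2B^2}.$$
Apply Hoeffding's inequality to the kernel entries and the Chernoff bound to the initial outputs. Except with probability $4K^2(n+1)^2e^{-\Lambda}\le e^{-q}/n$, both of the following hold on these $n+1$ inputs:

- Each $K\times K$ kernel block is within $B^2\omega$ of its mean, where $\omega=K\sqrt{2\Lambda/k}\le1/(60P^2)$.
- Each initial output has norm at most $\zeta=B\nu\sqrt{8\Lambda}\le1/(60P)$.

Work on this event, and let $\tilde f_T$ be the linearized network of Section 5.2. Then
$$\tilde f_T(x)=f(x;W_0)-\eta_0\sum_{\tau<T}\hat\Sigma(x,X)\tilde r_\tau,\qquad\bar f_T(x)=-\eta_0\sum_{\tau<T}\Sigma(x,X)\bar r_\tau,$$
where $\tilde r_\tau=(I-\eta_0\hat\Sigma)^\tau r_0$ and $\bar r_\tau=-(I-\eta_0\Sigma)^\tau y$. Both iteration matrices are contractions, and $\|\hat\Sigma-\Sigma\|\le nB^2\omega$. Since $\eta_0TB^2n=P$, telescoping gives $\|\tilde r_\tau-\bar r_\tau\|\le(\zeta+P\omega)\sqrt n$.

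We also have $\|\hat\Sigma(x,X)\|\le2B^2\sqrt n$ and $\|\hat\Sigma(x,X)-\Sigma(x,X)\|\le B^2\omega\sqrt n$. As $P\ge1$,
$$\|\tilde f_T(x)-\bar f_T(x)\|\le\zeta+2P(\zeta+P\omega)+P\omega\le3P\zeta+3P^2\omega\le\tfrac1{10}.$$
Lemma 5.4, with $\rho=2\sqrt n$ and $\|V\|\le\nu$, gives
$$\|f(x;W_T)-\tilde f_T(x)\|\le\frac{20(KP)^{3/2}}{\nu B\sqrt k}\le\tfrac1{10}.$$
The expected mass of exceptional test inputs is thus at most $e^{-q}/n$. Markov's inequality proves the lemma. ∎

To prove Theorem 3.1, apply Theorem 4.1 to $\bar f_T$. Outside the exceptional set of Lemma 5.5, every error of the network has $\|\bar f_T(x)-y\|>1/2$. A union bound gives the result. ∎

### 5.4 Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1 and (3.2), with $q=3$ and $\Gamma=2\log(1/\varrho)$. Note that $2e^{-3}<0.1$. The lower bound for the variance term is Theorem 3.6, which is proved in Appendix A.

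For the bias term, put all the mass on a single input. Give it class 2 with probability $p=(1+\Delta^2)/(40n)\le1/20$, and class 1 otherwise. Every classifier has error at least $p$.

The only nonzero eigenvalue of $\Sigma(X)$ is $nh(1)$. If $C^2\ge1/h(1)$, then $nh(1)\ge\alpha^2R^2h(1)\ge\alpha^2$ and $\|J_{\mathcal I}^\dagger y\|^2\le1/h(1)\le R^2$. Let $Z$ count the class 2 samples, so that $\|\Pi_{\mathcal N}y\|^2\le2Z$.

The event $2Z>\Delta^2$ forces $Z\ge(1+\Delta^2)/3$, which has probability at most $3/40$ by Markov's inequality. The sample therefore has the profile with probability above $0.9$, and $\mathcal E^*\ge p$.

For $\beta>B$, the same arguments apply. The upper bound has $\beta_*=B$, and increasing $\beta$ only weakens the profile condition. ∎

### 5.5 Proof of Proposition 3.5

Fix $n+1$ labelled points. Changing the label of point $i$ adds to $y$ a vector $v$ supported on block $i$, with $\|v\|^2=2$. We have
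$$\|\Pi_{\mathcal I}v\|^2\le\frac{v^T\Sigma v}{\alpha^2}=\frac{2h(1)}{\alpha^2}\le\frac12,\qquad\text{so}\qquad\|\Pi_{\mathcal N}v\|^2\ge\frac32.\tag{5.3}$$
Suppose the rule errs on point $i$ given the other $n$ points. Then some such $v$ has $\|\Pi_{\mathcal N}(y+v)\|\le\|\Pi_{\mathcal N}y\|$. Expanding the square gives $3/2\le2\sqrt2\,\|(\Pi_{\mathcal N}y)_i\|$. At most $\frac{32}9\|\Pi_{\mathcal N}y\|^2$ indices satisfy this inequality. Exchangeability finishes the proof. ∎

## Appendix A. The mixture attains the variance term (proof of Theorem 3.6)

### A.1 Choice of parameters

Set
$$\sigma=\frac\beta{2B}\le\frac12,\qquad h_\sigma(t)=h((1-\sigma^2)t),\qquad\varsigma=h(1)-h_\sigma(1).$$
By (2.1), both $h_\sigma(1)$ and $h_\sigma'(1)$ lie in $[h(3/4),2B^2]$, and $h(3/4)>0$. Since $\sigma^2\le1-(1-\sigma^2)^j\le j\sigma^2$,
$$\frac{h(1)}{4B^2}\beta^2\le\varsigma\le\frac{\beta^2}2\le\frac{\alpha^2}8.\tag{A.1}$$

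Let $\xi\le1/30$ be a positive constant that depends only on $\phi$ and $B$. It is fixed in Lemma A.1. Choose the expected cluster sizes
$$m_1=\frac{\alpha^2R^2}{16},\qquad m_2=4m_1,\qquad m_3=\Big(\frac{\xi\varsigma}{\alpha^2}\Big)^2m_1,\qquad m_4=n-m_1-m_2-m_3\ge\frac{5n}8 .$$
Choose the angles
$$\epsilon=\sqrt{m_0/m_1},\qquad s=\sqrt{m_0/m_3},\qquad\text{where}\quad m_0=\frac{9\alpha^2}{2h_\sigma'(1)\sin^2\vartheta}\ge900 .$$
Then
$$\frac\epsilon s=\frac{\xi\varsigma}{\alpha^2}\le\xi,\qquad s^2=\frac{72\,\alpha^4}{h_\sigma'(1)\sin^2\vartheta\;\xi^2\varsigma^2R^2}.$$

This is where the threshold enters. By (A.1) and the hypothesis $R\ge C\alpha^2/\beta^2\ge4C$, a sufficiently large $C$ ensures
$$s\le\xi,\qquad R^2\ge2/h(3/4).$$
In particular, every $m_a$ is at least $m_3\ge900/\xi^2$.

Call a sample of any size *regular* if its noise axes are distinct and its cluster counts satisfy $|n_a/m_a-1|\le2\xi$. For such a sample, the scalar kernel matrix $H=[h(\langle x_i,x_j\rangle)]$ has entries
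$$H_{ij}=h_\sigma(\langle\mu_{a_i},\mu_{a_j}\rangle)+\varsigma\,\mathbf 1\{i=j\},$$
where $a_i$ is the cluster of sample $i$. It splits into three parts:

- On vectors that sum to zero within each cluster, $H$ acts as $\varsigma I$.
- Since $h(0)=0$, the indicator of cluster 4 is an eigenvector, with eigenvalue $n_4h_\sigma(1)+\varsigma$.
- On the normalized indicators of clusters 1–3, $H$ acts as $A=A_0+\varsigma I$.

In the last part,
$$A_0=N^{1/2}GN^{1/2},\qquad N=\mathrm{diag}(n_1,n_2,n_3),\qquad G=[h_\sigma(\langle\mu_a,\mu_b\rangle)]_{a,b\le3}.$$
Let $t_1\ge t_2\ge t_3$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_1,u_2,u_3$.

### A.2 The spectrum

**Lemma A.1.** The constant $\xi$ can be chosen so that every regular sample satisfies
$$\alpha^2\le t_3\le2.2\,\alpha^2,\qquad t_2\ge200\,\alpha^2,\qquad\|u_3u_3^T-uu^T\|\le0.02,$$
where $u=(2,-1,2)^T/3$. In addition, every entry of $G$ lies in $[h_\sigma(1)/2,\,h_\sigma(1)]$.

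*Proof.* Pass to divided differences by setting
$$L=\begin{pmatrix}1&0&0\\-1/\epsilon&1/\epsilon&0\\-1/s&0&1/s\end{pmatrix},\qquad\hat G=LGL^T=\sum_jc_j(1-\sigma^2)^j\hat G_j .$$
Here $\hat G_j$ is the Gram matrix of the three tensors
$$\mu_1^{\otimes j},\qquad(\mu_2^{\otimes j}-\mu_1^{\otimes j})/\epsilon,\qquad(\mu_3^{\otimes j}-\mu_1^{\otimes j})/s .$$
Their squared norms are at most $j$, because $2(1-\cos^jt)\le jt^2$. As $\epsilon,s\to0$, the last two converge to derivatives along great circles that meet at angle $\vartheta$. These derivatives have squared norm $j$, have inner product $j\cos\vartheta$, and are orthogonal to $\mu_1^{\otimes j}$.

Since $\sum_jjc_j<\infty$, dominated convergence shows that $\hat G-\hat G_*\to0$ uniformly in $\sigma\le1/2$, where
$$\hat G_*=\begin{pmatrix}h_\sigma(1)&0&0\\0&h_\sigma'(1)&h_\sigma'(1)\cos\vartheta\\0&h_\sigma'(1)\cos\vartheta&h_\sigma'(1)\end{pmatrix}.$$
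The eigenvalues of $\hat G_*$ are at least $h(3/4)(1-\cos\vartheta)$, so the inverses also converge uniformly.

By the definition of $m_0$,
$$2\alpha^2A_0^{-1}=\tfrac49h_\sigma'(1)\sin^2\vartheta\;Y^T\hat G^{-1}Y,$$
where
$$Y=\sqrt{m_0}\,LN^{-1/2}=\begin{pmatrix}\epsilon&0&0\\-1&1/2&0\\-\epsilon/s&0&1\end{pmatrix}\mathrm{diag}\Big(\sqrt{m_a/n_a}\Big).$$
Let $\xi\to0$. Uniformly over $s\le\xi$, $\epsilon/s\le\xi$, regular counts and $\sigma\le1/2$, the matrix $2\alpha^2A_0^{-1}$ converges to the matrix of the quadratic form
$$w\mapsto\tfrac49\Big[(w_2/2-w_1)^2-2\cos\vartheta\,(w_2/2-w_1)w_3+w_3^2\Big].$$
On the unit sphere, this form differs from $\langle u,w\rangle^2$ by at most $1-\cos\vartheta\le0.005$. We can therefore fix $\xi$ so that
$$\|2\alpha^2A_0^{-1}-uu^T\|\le0.01 .$$

By Weyl's inequalities, $2\alpha^2A_0^{-1}$ has one eigenvalue in $[0.99,1.01]$ and two in $(0,0.01]$. It is thus also within $0.01$ of $u_3u_3^T$. Together with (A.1), this proves the spectral claims.

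Finally, the first three centers are within angle $2s$ of one another. Hence $0\le h_\sigma(1)-G_{ab}\le4B^2s^2$. Decreasing $\xi$ if necessary gives the last claim. ∎

### A.3 Failure on the third cluster

Consider any predictor of the form
$$\bar f(x)=\Sigma(x,X)\,\Sigma^{-1}F(\Sigma)\,y,$$
where $F$ is nonnegative and nondecreasing on the spectrum of $\Sigma$. The predictor $\bar f_T$ has $F(t)=1-(1-\eta_0t)^T$. Ridge regression with penalty $\lambda\ge0$ has $F(t)=t/(t+\lambda)$. Least squares restricted to $\mathcal I$ has $F(t)=\mathbf 1\{t\ge\alpha^2\}$.

**Lemma A.2.** Suppose the sample is regular. Let $x$ belong to cluster 3 and use a noise axis that does not occur in the sample. Then $\bar f_1(x)-\bar f_2(x)\le-F(t_2)$.

*Proof.* In the basis of normalized indicators of clusters 1–3, the difference of the first two label coordinates is $z=(\sqrt{n_1},-\sqrt{n_2},\sqrt{n_3})^T$. The kernel between $x$ and the sample does not contain the diagonal term $\varsigma$. Hence
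$$\sqrt{n_3}\,\big(\bar f_1(x)-\bar f_2(x)\big)=e_3^TA_0A^{-1}F(A)z=e_3^T\psi(A)z,$$
where $\psi(t)=(1-\varsigma/t)F(t)$. Write
$$\psi(A)=\psi(t_2)I+\big(\psi(t_1)-\psi(t_2)\big)u_1u_1^T-\big(\psi(t_2)-\psi(t_3)\big)u_3u_3^T .$$
We bound the three contributions in turn.

**The identity term.** It contributes at most $F(t_2)\sqrt{n_3}$.

**The top eigenvector.** The matrix $A_0$ has positive entries, so by Perron–Frobenius we may take $u_1>0$. The numbers $v_a=(u_1)_a/\sqrt{n_a}$ satisfy $(t_1-\varsigma)v_a=\sum_bG_{ab}n_bv_b$. By Lemma A.1, they are within a factor of two of one another. Regularity then gives
$$\langle u_1,z\rangle\le v_2(2n_1+2n_3-n_2)<0 .$$
Since $\psi(t_1)\ge\psi(t_2)$, this contribution is nonpositive.

**The bottom eigenvector.** Lemma A.1 gives
$$e_3^Tu_3u_3^Tz\ge\tfrac29\big(2\sqrt{n_1}+\sqrt{n_2}+2\sqrt{n_3}\big)-0.02\|z\|\ge\tfrac15\|z\| .$$
Together with the monotonicity of $F$, it also gives
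$$\psi(t_2)-\psi(t_3)\ge F(t_2)\,\varsigma\Big(\frac1{t_3}-\frac1{t_2}\Big)\ge\frac{F(t_2)\,\varsigma}{3\alpha^2}.$$

By regularity, $\|z\|/\sqrt{n_3}\ge\sqrt{m_1/m_3}=\alpha^2/(\xi\varsigma)$. Adding the three contributions yields
$$\bar f_1(x)-\bar f_2(x)\le F(t_2)\Big(1-\frac1{15\xi}\Big)\le-F(t_2).\qquad∎$$

### A.4 Completing the proof of Theorem 3.6

By Chebyshev's inequality, all four counts satisfy $|n_a/m_a-1|\le\xi$ except with probability $4/(\xi^2m_3)<0.005$. Two noise axes coincide with probability at most $n^2/(2D)\le0.005$. Work on the event, of probability at least $0.99$, where neither failure occurs. The sample is then regular. It stays regular after we add any point with a new noise axis, since every $m_a\ge1/\xi$.

**The profile.** We have $n_4\ge n/2$, so the eigenvalue of cluster 4 is at least $\alpha^2R^2h(3/4)/2\ge\alpha^2$. By Lemma A.1 and (A.1), $\mathcal I$ is exactly the space of vectors that are constant on each cluster. It has dimension $4K$ and contains $y$. Every nuisance singular value equals $\sqrt\varsigma\le\beta$. Moreover,
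$$\|J_{\mathcal I}^\dagger y\|^2=y^T\Sigma^{-1}y\le\frac{n_1+n_2+n_3}{\alpha^2}+\frac1{h_\sigma(1)}\le0.4R^2+0.5R^2 .$$
This proves the first statement.

**The nuisance-minimizing rule.** Add a test point with a new noise axis. The enlarged sample is regular, so its true label vector has no nuisance component. By (5.3), every other choice of the test label has a nonzero one. The rule can therefore err only when the test axis occurs in the sample, which has probability $n/D$. This proves the second statement.

**The network.** For $\Gamma\ge1$, we have $F(t_2)\ge1-e^{-\eta_0Tt_2}\ge1-e^{-200}>\sqrt2/5$. By Lemma A.2, a perturbation of $\bar f_T(x)$ of norm at most $1/5$ cannot correct the prediction at a point of cluster 3 with a new axis. By Lemma 5.5, except with an additional probability $e^{-q}$,
$$\mathrm{Err}_{\mathcal D}(W_T)\ge\frac{m_3}n\Big(1-\frac nD\Big)-\frac1n\ge\frac{m_3}{2n}=\frac{\xi^2\varsigma^2R^2}{32\,\alpha^2n}.$$
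The lower bound on $\varsigma$ in (A.1) completes the proof. ∎
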